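# When Over-parameterization Suffices: A Classification of Trap-Free Variational Quantum Eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-parameterization is known to make the Variational Quantum Eigensolver (VQE) converge when the ansatz is universal on an invariant subspace. Many ansatz designs are not of this kind. We ask for which designs adding parameters is enough to find every ground state that the design can prepare, and we give a complete answer. The reachable states must be all states of a subspace, all real combinations of a basis of it, or all its states with prescribed weights on two complementary sectors. For these designs the failure probability is exponentially small in the number of parameters. For every other design, some Hamiltonian with a unique, exactly reachable ground state keeps the failure probability bounded away from zero as the depth grows. We also classify all compact sets of pure states on which no Hamiltonian has a spurious local minimum, without assuming symmetry or smoothness. Finally, we show that standard non-universal designs can fail with probability exponentially close to one at a constant spectral ratio.

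## 1 Introduction

The Variational Quantum Eigensolver [2] searches for the ground state of a Hamiltonian $M$ by minimizing the energy of the output $U(\theta)|\Phi\rangle$ of a parameterized circuit. The objective is non-convex, and training can stop at a poor local minimum [4, 5]. As in deep learning, the usual remedy is to add parameters.

You, Chakrabarti and Wu [1] analyzed this remedy. They attach to an ansatz design the group $G$ generated by its gates and the smallest $G$-invariant subspace $V$ containing the input. Their convergence threshold is polynomial in the effective dimension $d_{\mathsf{eff}}=\dim V$ and the spectral ratio $\kappa_{\mathsf{eff}}$ of $M$ on $V$. They propose these two numbers as a way to compare designs.

Their formal result assumes that $G$ acts on $V$ as the full special unitary group. Without that assumption, the circuit explores only an orbit $\mathcal O=G\cdot[\Phi]$, which can be a thin and curved subset of the states of $V$. The ground state must of course lie in $\mathcal O$. The question is what else is needed:

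> *For which ansatz designs does over-parameterization find every ground state that the design can prepare?*

### 1.1 Contributions

1. *Over-parameterization suffices for exactly three kinds of reachable set.* We prove this in Section 4 for both the fully-trainable and the partially-trainable ansatz of [1].
2. *Only two constructions give a variational family with no traps for any Hamiltonian.* Section 3 classifies such families among all compact sets of states. It therefore also covers circuits of fixed depth and classical variational ansatzes.
3. *The effective dimension and spectral ratio do not determine trainability.* In Section 5 we show that matchgate circuits on $n$ modes can succeed with probability only $O(n^22^{-n})$, with $\kappa_{\mathsf{eff}}\le 9$ and any number of parameters.

### 1.2 A dichotomy for over-parameterized VQE

Our main result is stated formally as Theorem 4.1.

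**Theorem 1.1 (Dichotomy, informal).** *Randomly initialized gradient flow finds every reachable non-degenerate ground state, with probability tending to one as the number of parameters grows, if and only if $\mathcal O$ is one of the following:*

- **(I)** *the set of all states of $V$;*
- **(II)** *the set of states with real coordinates in some basis of $V$, not necessarily orthonormal;*
- **(III)** *the set of states $y$ of $V$ with $\langle y|\Pi|y\rangle=w$, for an orthogonal projection $\Pi\ne0,I$ and a weight $0<w<1$.*

Call a set of states *trap-free* if, for every Hamiltonian, every local minimum of the energy on the set is a global minimum on the set. Our second result is stated formally as Theorem 3.5.

**Theorem 1.2 (Trap-free sets, informal).** *A compact set of states is trap-free if and only if it consists of the states of a real-linear subspace, or is obtained from its span by deleting pairwise disjoint regions of the form $\{y:\langle y|B|y\rangle>0\}$.*

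The first alternative is the Rayleigh–Ritz method with real or complex coefficients. The second resembles the non-intersecting constraints of quadratic programming. The content of the theorem is that there is no third.

**Overview of techniques.**

- **Reduction to one qubit.** Two states span a Bloch sphere. A set is trap-free exactly when all of its sections by Bloch spheres are.
- **A supporting observable of full contact.** We support the convex hull of the set at a *full-rank* density matrix. The pure states in contact with the supporting hyperplane then span $V$.
- **Linearization.** In suitable coordinates, the contact set is described by a real-linear subspace. This leaves only the two alternatives above.
- **From geometry to training.** A disconnected Bloch-sphere section gives an energy barrier that no parameterization can remove. In the other direction, a constant fraction of the blocks of a deep circuit stay non-degenerate throughout training.

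**Relation to barren plateaus.** The obstruction found here is an energy barrier. It occurs already for $d_{\mathsf{eff}}=3$, and it persists with exact gradients and unlimited time.

### 1.3 Future work

The convergent half of our dichotomy is asymptotic, and explicit thresholds for types (II) and (III) remain to be found. The Hamiltonians in the other half are generally non-local, so the classification for local Hamiltonians is a separate problem. Mixed input states would also need a new argument.

### 1.4 Related work

Earlier convergence guarantees give sufficient conditions. The threshold of [1], and the improvement claimed in [9], concern the full special unitary group. Larocca et al. [3] study when the rank of the quantum Fisher information saturates. Wiedmann et al. [6] prove conditional convergence results for locally surjective parameterizations of $SU(d)$, and of a subgroup when $iM$ lies in its Lie algebra. Tsvelikhovskiy [7] excludes traps on an orbit under the same restriction on $M$. In quantum control, Wu, Hsieh and Rabitz [8] found both traps and trap-free exceptions for gate fidelity in uncontrollable systems. We know of no earlier necessary and sufficient condition on the design.

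In geometry, being trap-free is the *two-piece property* of a set of rank-one projections. The one-qubit case goes back to Banchoff [10], and our restriction to Bloch spheres follows Kuiper's method of top-sets [11]. The closest work in higher dimension is by Arocha, Bracho and Montejano [12], who show that a convex body whose complex line sections are discs is an ellipsoid. We borrow from them the idea of a contact set that is closed under circles through pairs of points. Bracho and Montejano [13] study sets whose line sections are empty, points, circles or whole lines. Our sets may have infinitely many holes or high codimension. Non-intersecting quadratic constraints appear as a sufficient condition for exact semidefinite relaxation in [14, 15].

## 2 Preliminaries

### 2.1 States, lines and forms

Let $V$ be a complex Hilbert space of finite dimension at least two. Let $\mathbb P(V)$ be its space of pure states, with the Fubini–Study distance $\arccos|\langle y|z\rangle|$. For $X\subseteq\mathbb P(V)$ and a nonzero vector $v$, we write $v\in X$ when the state $[v]$ lies in $X$. For a real-linear subspace $R\subseteq V$, put $\mathbb P(R)=\{[r]:0\ne r\in R\}$.

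For a unit vector $y$, write $E_M(y)=\langle y|M|y\rangle$ and $Q_y=I-|y\rangle\langle y|$. For a Hermitian operator $B$, write $B(v,w)=\langle v|B|w\rangle$ and $B(v)=B(v,v)$. We call $\{B>0\}\subseteq\mathbb P(V)$ a *cap* and $\{B=0\}$ the *null set* of $B$.

A *line* $\ell$ is the Bloch sphere of a two-dimensional subspace, and $\Pi_\ell$ is the projection onto that subspace. A coordinate $\zeta\mapsto[v+\zeta w]$ identifies $\ell$ with $\mathbb C\cup\{\infty\}$. Circles and discs on $\ell$ are round, and include straight lines and half-planes in such a coordinate. Let $y,z$ be distinct null states of $B$. The null states on their line form a circle if $B(y,z)\ne0$, and fill the line otherwise.

The empty set counts as connected.

**Definition 2.1.** A nonempty compact set $X\subseteq\mathbb P(V)$ is *trap-free* if, for every Hermitian $M$, every local minimizer of $E_M|_X$ is a global minimizer of $E_M|_X$.

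### 2.2 Variational quantum eigensolvers

A *design* consists of an input $\Phi$ and Hermitian generators $H^{(1)},\dots,H^{(K)}$. We restrict the generators to the smallest invariant subspace $V$ containing $\Phi$ and make them traceless there. We replace $M$ by its compression to $V$, with eigenvalues $\lambda_1\le\dots\le\lambda_{d_{\mathsf{eff}}}$. As in [1], $\kappa_{\mathsf{eff}}=(\lambda_{d_{\mathsf{eff}}}-\lambda_1)/(\lambda_2-\lambda_1)$.

Let $G\subseteq SU(V)$ be the group generated by the rotations $e^{-itH^{(k)}}$, and let $\mathfrak g$ be its Lie algebra. We assume that $G$ is closed, as the Haar sampling in [1] requires. Then $\mathcal O=G\cdot[\Phi]$ is a compact, connected, real-analytic submanifold of $\mathbb P(V)$ that spans $V$.

**Definition 2.2 (The two ansatzes of [1]).** The *fully-trainable* ansatz with $L$ layers and $p=KL$ parameters is
$$U(\theta)=\prod_{l=1}^{L}\prod_{k=1}^{K}e^{-i\theta_{l,k}H^{(k)}}.$$
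The *partially-trainable* ansatz is
$$U(\theta)=U_pe^{-i\theta_pH}\cdots U_1e^{-i\theta_1H}U_0,$$
where $H$ is one of the generators and the $U_l$ are frozen, independent, Haar-random elements of $G$.

In the partially-trainable case we assume that the $G$-conjugates of $iH$ span $\mathfrak g$. This is automatic if $\mathfrak g$ is simple and $H\ne0$. It is used only to prove convergence, through Lemma 4.4.

The initial angles are drawn independently from a fixed density that is positive near $0$. Put $\Psi(\theta)=[U(\theta)\Phi]$ and $\mathcal L=E_M\circ\Psi$. Training is the gradient flow $\dot\theta=-\eta\nabla\mathcal L$, with any $\eta>0$.

## 3 A classification of trap-free sets

**Main elements of the theory.** The first two lemmas are standard in substance [10, 11]. We prove them in Appendix A.

**Lemma 3.1 (Reduction to lines).** *For a nonempty compact set $X$, the following are equivalent:*

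1. *$X$ is trap-free.*
2. *$X\cap\{E_M\le c\}$ is connected for all $M$ and $c$.*
3. *$X\cap\ell\cap\{E_M\le c\}$ is connected for all $M$, $c$ and lines $\ell$.*

**Lemma 3.2 (One qubit).** *Let $X$ be trap-free, and let the line $\ell$ contain at least two points of $X$.*

1. *If an open disc of $\ell$ misses $X$ and its boundary contains two points of $X$, then its whole boundary lies in $X$.*
2. *Every component of $\ell\setminus X$ is an open disc.*

The next two lemmas determine how an observable can touch a trap-free set.

**Lemma 3.3 (Contact sets).** *Let $B\neq0$, and let $Z\subseteq\{B=0\}$ be compact and span $V$. Suppose that*

- *(i) every line section of $Z$ is connected;*
- *(ii) whenever $y,z\in Z$ and $B(y,z)\ne0$, the null circle on their line lies in $Z$.*

*Then $Z=\{B=0\}$, or $Z=\mathbb P(R)$ for a real-linear subspace $R$.*

**Lemma 3.4 (Supporting observables).** *Let $X$ be trap-free, and let $B\ne0$ satisfy $B\le0$ on $X$. If $Z=X\cap\{B=0\}$ spans $V$, then $Z=\{B=0\}$, or $X=Z=\mathbb P(R)$ for a real-linear subspace $R$.*

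These combine to give the classification.

**Theorem 3.5 (Trap-free sets).** *A compact set $X$ spanning $V$ is trap-free if and only if at least one of the following holds:*

1. *$X=\mathbb P(R)$ for a real-linear subspace $R\subseteq V$.*
2. *$\mathbb P(V)\setminus X$ is a union of pairwise disjoint caps.*

### 3.1 Linearizing the contact set

*Proof of Lemma 3.3.* Since $Z$ spans $V$ and $B\ne0$, there are $x,e\in Z$ with $B(x,e)=1$. Put $W=\{u:B(x,u)=B(e,u)=0\}$, so that $V=\mathbb Cx\oplus\mathbb Ce\oplus W$. The null vectors $v$ with $B(x,v)=1$ are exactly
$$v(u,\tau)=e+u+\big(i\tau-\tfrac12B(u)\big)x,\qquad u\in W,\ \tau\in\mathbb R.$$
By (ii) applied to $x$ and $v(u,\tau)$, membership of $v(u,\tau)$ in $Z$ does not depend on $\tau$. Let
$$S=\{u\in W:v(u,0)\in Z\}.$$
This set is closed and contains $0$.

The set $Z'=\{z\in Z:B(x,z)\ne0\}$ is dense in $Z$. Indeed, any $z\in Z\setminus Z'$ is the only zero of $B(x,\cdot)$ on the line through $z$ and $e$, and by (i) it is not isolated in that section of $Z$. Hence $Z'$ spans $V$, and $S$ spans $W$ over $\mathbb C$.

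Take distinct $u_0,u_1\in S$ and put $q=B(u_1-u_0)$. For $y=v(u_0,0)$ and $z=v(u_1,\tau)$ we have $B(y,z)=-q/2+i\sigma$, where $\sigma=\tau+\operatorname{Im}B(u_0,u_1)$ can be any real number. Therefore
$$B\big((1-\zeta)y+\zeta z\big)=q\,(|\zeta|^2-\operatorname{Re}\zeta)-2\sigma\operatorname{Im}\zeta. \tag{3.1}$$
If $(q,\sigma)\ne(0,0)$ and (3.1) vanishes, then (ii) gives $u_0+\zeta(u_1-u_0)\in S$.

- If $q=0$, the choice $\sigma=1$ gives this for every real $\zeta$.
- If $q\ne0$, a suitable $\sigma$ gives it for any non-real $\zeta$. Since $S$ is closed, it holds for all $\zeta\in\mathbb C$.

Thus $S$ is a real-linear subspace, and $iu\in S$ whenever $u\in S$ and $B(u)\ne0$.

Suppose that $B(u)\neq0$ for some $u\in S$. Such vectors are then dense in $S$, so $iS=S$ and $S=W$. Hence $Z$ contains every null state with $B(x,\cdot)\ne0$. These states are dense in the null set, by the density argument above, because line sections of the null set are connected. So $Z=\{B=0\}$.

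Otherwise $v(u,\tau)=e+u+i\tau x$ for all $u\in S$. Then $Z'$ is a dense subset of the compact set $\mathbb P(R)$ with $R=\mathbb Re\oplus\mathbb Rix\oplus S$. So $Z=\mathbb P(R)$. ∎

### 3.2 Supporting observables

*Proof of Lemma 3.4.* We have $Z\cap\ell=X\cap\ell\cap\{E_{-B}\le0\}$, which is connected by Lemma 3.1. Lemma 3.2(1), applied to the disc $\ell\cap\{B>0\}$, gives condition (ii). By Lemma 3.3, it remains to exclude the case
$$Z=\mathbb P(R),\qquad Z\ne\{B=0\},\qquad Z\ne X.$$

*Choice of three vectors.* Here $R+iR=V$. Since $B(r)=0$ for $r\in R$, the form $B$ is purely imaginary on $R\times R$. Let $N=R\cap iR$. For $n\in N$ and $r\in R$, both $B(n,r)$ and $B(in,r)$ are imaginary, so both vanish. Thus $N\subseteq\ker B$. Also, a real basis of $R/N$ is a complex basis of $V/N$.

Choose $w=a+ib\in X\setminus Z$ with $a,b\in R$. Since $B(w)<0$, we have $B(a,b)\ne0$, so $a$ and $b$ are independent modulo $N$. For $n\in N$, the vector $\alpha a+\beta b+n$ is null exactly when $\bar\alpha\beta$ is real, and in that case a phase multiple of it lies in $R$. Because $Z\ne\{B=0\}$, the vectors $a,b$ cannot span $R/N$.

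Choose $c\in R$ with $a,b,c$ independent modulo $N$. After subtracting real multiples of $a$ and $b$ from $c$, we may assume $B(a,c)=B(b,c)=0$.

*A limiting circle.* Let $\ell$ be the line through $a$ and $b$. The set $X\cap\ell$ is connected, and $Z\cap\ell$ is a nonempty proper closed subset of it. So some sequence $w_j\in(X\setminus Z)\cap\ell$ converges to a point of $Z\cap\ell$. After a real change of the basis $a,b$, we can write
$$w_j=a+(s_j+ih_j)b,\qquad s_j,h_j\in\mathbb R,\quad s_j,h_j\to0.$$
Put $y_j=a+s_jb+c\in Z$. Parameterize the line through $y_j$ and $w_j$ by
$$v_j(\zeta)=y_j+\zeta(w_j-y_j)=y_j+\zeta(ih_jb-c).$$
Expanding gives $B(v_j(\zeta))=B(w_j)\operatorname{Re}\zeta$. Since $B(w_j)<0$, the half-plane $\operatorname{Re}\zeta<0$ misses $X$. The points $\zeta=0$ and $\zeta=1$ lie in $X$.

By Lemma 3.2(2), the component of the complement of $X$ on this line that contains the half-plane is a disc. It has $0$ on its boundary and omits $1$. It is therefore $\{\operatorname{Re}(1/\zeta)<\sigma_j\}$ for some $\sigma_j\in[0,1]$. Its boundary lies in $X$, so $v_j\big(1/(\sigma_j+i)\big)\in X$.

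Pass to a subsequence with $\sigma_j\to\sigma$. Since $X$ is closed,
$$a+(1-\zeta)c\in X,\qquad \zeta=\frac1{\sigma+i}\notin\mathbb R.$$
This vector is null, so it lies in $Z=\mathbb P(R)$. But two of its coordinates in a basis of $R/N$ extending $a,b,c$ have a non-real ratio. This is a contradiction. ∎

### 3.3 Proof of the classification

*Proof of Theorem 3.5.* **Necessity.** Let $X$ be trap-free. Let $\mathcal K$ be the convex hull of $\{|y\rangle\langle y|:y\in X\}$. It is a compact subset of the affine space of trace-one Hermitian operators. Every affine function on that space has the form $\rho\mapsto\operatorname{tr}(B\rho)$.

If $\mathcal K$ has empty interior, then some $B\ne0$ vanishes on $X$. By Lemma 3.4, either $X=\mathbb P(R)$, or $X$ is the complement of the disjoint caps $\{B>0\}$ and $\{-B>0\}$.

Otherwise, let $\rho_0$ be an interior point of $\mathcal K$. It is positive definite. Take any state $z\notin X$. Pure states are extreme among density matrices, so $|z\rangle\langle z|\notin\mathcal K$. Hence for some $0<s<1$, the positive definite operator
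$$\rho=(1-s)\rho_0+s|z\rangle\langle z|$$
lies on the boundary of $\mathcal K$.

A supporting hyperplane at $\rho$ gives an operator $B$ with
$$B\le0\text{ on }X,\qquad\operatorname{tr}(B\rho)=0,\qquad\operatorname{tr}(B\rho_0)<0.$$
It follows that $B(z)>0$. Write $\rho$ as a mixture of states of $X$. These states are null, and they span $V$ because $\rho$ has full rank. Since $B$ does not vanish on all of $X$, Lemma 3.4 gives $\{B=0\}\subseteq X$.

The cap $\{B>0\}$ is connected, because its line sections are. It is open, it misses $X$, and its boundary lies in $X$. So it is the component of $\mathbb P(V)\setminus X$ containing $z$. Thus every component is a cap.

**Sufficiency.** By Lemma 3.1, it is enough to join any two points of $X\cap\{E_M\le c\}$ by a connected subset.

Let $X=\mathbb P(R)$, and represent the two points by $r,r'\in R$. On their real span, $M-cI$ defines a real quadratic form. Its non-positive set in the real projective line is connected.

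Now let $X$ be a complement of disjoint caps. Let $\ell$ be the line through the two points, and put $D=\ell\cap\{E_M\le c\}$. This is a closed disc or all of $\ell$. The caps that meet $\ell$ cut out countably many disjoint open discs $\Delta_j$. Each $\partial\Delta_j\cap D$ is path-connected or empty, and it misses all of the discs.

A path in $D$ with endpoints outside $\Delta_j$ can be rerouted along $\partial\Delta_j\cap D$ between its first and last visits to $\overline{\Delta_j}$. Doing this for $j=1,\dots,m$ shows that the compact set $D\setminus(\Delta_1\cup\dots\cup\Delta_m)$ is connected. The decreasing intersection of these sets is $X\cap D$, which is therefore connected. ∎

**Corollary 3.6 (Arbitrary architectures).** *Let $\Psi$ be a smooth map from a compact $p$-dimensional manifold to $\mathbb P(V)$ whose image spans $V$. Suppose that no $E_M\circ\Psi$ has a spurious local minimum. Then $p\ge\dim V-1$. Moreover, $p\ge2\dim V-3$ unless the image has the form $\mathbb P(R)$.*

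*Proof.* Any preimage of a spurious local minimum is a spurious local minimum, so the image is trap-free. A spanning set $\mathbb P(R)$ has dimension at least $\dim V-1$. In the remaining case of Theorem 3.5, some nonempty cap has been deleted. Its form is indefinite, since the image spans $V$. The image then contains the boundary of that cap, which has dimension $2\dim V-3$. ∎

## 4 An ansatz-dependent dichotomy

**Theorem 4.1 (Main result).** *Fix a design and either ansatz of Definition 2.2. The following are equivalent.*

- *(a) $\mathcal O$ is of type (I), (II) or (III).*
- *(b) $\mathcal O$ is trap-free.*
- *(c) There is $c>0$ such that, for every $M$ and all $p\ge p_0(M)$, training converges to a global minimizer of $E_M|_{\mathcal O}$ with probability at least $1-e^{-cp}$.*
- *(d) For every $M$ with a non-degenerate ground state in $\mathcal O$, training converges to that state with probability tending to $1$ as $p\to\infty$.*
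- *(e) Every line section of $\mathcal O$ is connected.*

The proof rests on three lemmas. The proof of the third is postponed to Appendix B.

**Lemma 4.2 (A barrier at every depth).** *Suppose that some line section of $\mathcal O$ is disconnected. Then there are $\delta>0$ and a Hamiltonian with a non-degenerate ground state $\Psi^\star\in\mathcal O$ such that the following holds for all large $p$. With probability at least $\delta$, the output stays at distance at least $\delta$ from $\Psi^\star$ for all time.*

**Lemma 4.3 (Rigidity of orbits).** *If every line section of $\mathcal O$ is connected, then $\mathcal O$ is of type (I), (II) or (III).*

**Lemma 4.4 (Non-degeneracy near initialization).** *There is $c>0$ such that, for all large $p$, the following holds with probability at least $1-e^{-cp}$. Whenever $\|\theta-\theta(0)\|_1\le cp$ and $\xi$ is tangent to $\mathcal O$ at $\Psi(\theta)$,*
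$$\sum_{l=1}^p\langle\xi,\partial_l\Psi(\theta)\rangle^2\ge cp\,\|\xi\|^2, \tag{4.1}$$
*where the inner product is the Fubini–Study metric.*

### 4.1 Barriers that survive over-parameterization

*Proof of Lemma 4.2.* Write $\mathcal O\cap\ell=A\sqcup A'$ with both parts compact and nonempty. Let $N$ be an open neighborhood of $A'$ in $\mathcal O$ whose closure misses $A$. Its boundary in $\mathcal O$ is compact and misses $\ell$. So $E_{I-\Pi_\ell}\ge3\varepsilon$ on $\partial N$ for some $\varepsilon>0$. Choose $\Psi^\star\in A$ and set
$$M=I-\Pi_\ell+\varepsilon Q_{\Psi^\star}.$$
Its unique ground state is $\Psi^\star$. The open set $\Omega=N\cap\{E_M<2\varepsilon\}$ contains $A'$. A path in $\mathcal O$ that starts in $\Omega$ and never increases the energy cannot leave $N$. It remains to bound below the probability of starting in $\Omega$.

For the partially-trainable ansatz, the initial output is uniform on $\mathcal O$ for every $p$, which suffices.

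For the fully-trainable ansatz, let $\pi_L(y)$ be the probability that $L$ random layers take $y$ into $\Omega$. It is lower semicontinuous in $y$ by Fatou's lemma. Small rotations generate $G$, and the angle density is positive near zero. Hence the open sets $\{\pi_L>0\}$ increase with $L$ and cover $\mathcal O$. By compactness, $\min_{\mathcal O}\pi_{L_0}>0$ for some $L_0$. Apply this to the last $L_0$ layers of the circuit. ∎

### 4.2 Orbits with connected line sections

*Proof of Lemma 4.3.* We distinguish cases by the real codimension of $\mathcal O$ in $\mathbb P(V)$.

**Codimension zero.** The orbit is open and closed, so it is of type (I).

**Codimension at least two.** Fix $x\in\mathcal O$. Let $T\subseteq V$ be the real tangent space at $x$ of the cone of vectors over $\mathcal O$. It contains $\mathbb Cx$.

For any other $y\in\mathcal O$, the point $x$ is not isolated in the section by the line through $x$ and $y$. So $x+\zeta_jy\in\mathcal O$ for some nonzero $\zeta_j\to0$, and some phase multiple of $y$ lies in $T$.

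Choose complex-linear functionals $f_1,f_2$, independent over $\mathbb R$, whose imaginary parts vanish on $T$. Then
$$B(v)=\operatorname{Im}\big(f_1(v)\overline{f_2(v)}\big)$$
is a nonzero Hermitian form that vanishes on $\mathcal O$.

If $y,z\in\mathcal O$ and $B(y,z)\ne0$, the connected section of $\mathcal O$ by their line contains an arc of the null circle. Since $\mathcal O$ is a closed analytic submanifold, it contains the whole circle. So Lemma 3.3 applies to $Z=\mathcal O$. The null set of $B$ spans $V$, so $B$ is indefinite and its null set has codimension one. Therefore $\mathcal O=\mathbb P(R)$, with $R+iR=V$.

Suppose that $0\ne n\in R\cap iR$. Then $n+\zeta r=\zeta(\zeta^{-1}n+r)$ lies in $\mathcal O$ for every $r\in R$ and all small $\zeta\ne0$. The tangent space of the cone at $n$ would then be all of $V$, which is impossible. Hence $V=R\oplus iR$, and $\mathcal O$ is of type (II).

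**Codimension one.** These orbits were classified by Takagi [18], but we need only the following general facts ([16] and [17, Section 1]). Let a compact connected group act isometrically on a compact simply connected manifold, with an orbit of codimension one. Then:

- Exactly two orbits have codimension at least two.
- If $F$ is either of them, the orbits are the level sets of $\operatorname{dist}(\cdot,F)$, and the other one lies at the maximal distance $a$.
- Every unit-speed geodesic $\gamma$ leaving $F$ orthogonally satisfies $\operatorname{dist}(\gamma(t),F)=\operatorname{dist}(t,2a\mathbb Z)$.

Take $F$ to be the orbit of a highest-weight line in an irreducible summand of $V$. It is a proper complex submanifold, so its codimension is at least two. Thus $\mathcal O=\{\operatorname{dist}(\cdot,F)=r\}$ for some $0<r<a$.

Fix a unit vector $x\in F$. The normal space to $F$ at $x$ is a complex subspace $\mathcal N\subseteq x^\perp$. For a unit vector $\nu\in\mathcal N$, all the geodesics
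$$\gamma_\varphi(t)=[\cos t\;x+e^{i\varphi}\sin t\;\nu]$$
leave $F$ orthogonally. They return to $x$ at $t=\pi$, so $a=\pi/(2g)$ for a positive integer $g$.

For $0\le t\le\pi/2$, these geodesics sweep out a line. Its intersection with $\mathcal O$ consists of the latitude circles with $\operatorname{dist}(t,2a\mathbb Z)=r$. If $g\ge2$, both $t=r$ and $t=2a-r$ occur, and the section is disconnected.

So $a=\pi/2$. Every $\nu\in\mathcal N$ is then orthogonal to all of $F$. This gives $F\subseteq\mathbb P(\mathcal N^\perp)$, and equality follows by comparing dimensions. Hence $\mathcal O$ is of type (III), with $\Pi$ the projection onto $\mathcal N^\perp$ and $w=\cos^2r$. ∎

### 4.3 Convergence on trap-free orbits

*Proof of Theorem 4.1.* Theorem 3.5 gives (a)⇒(b), and (c)⇒(d) is immediate. Lemmas 4.2 and 4.3 give (d)⇒(e)⇒(a). It remains to prove (b)⇒(c).

Put $E=E_M|_{\mathcal O}$. The Łojasiewicz inequality states that near a critical point $y$ of an analytic function, $\|\operatorname{grad}E\|\ge b|E-E(y)|^\alpha$ for some $b>0$ and $0<\alpha<1$. By compactness, $E$ has finitely many critical values $e_j$, and $b,\alpha$ can be chosen so that
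$$\|\operatorname{grad}E(y)\|\ge\phi(E(y))\quad\text{on }\mathcal O,\qquad \phi(s)=b\min_j|s-e_j|^\alpha.$$
The integral $J=\int_{\min E}^{\max E}ds/\phi(s)$ is finite and independent of $p$.

Work on the event of Lemma 4.4. While (4.1) applies, we have $\|\nabla\mathcal L\|\ge\sqrt{cp}\,\phi(\mathcal L)$. For a non-constant trajectory, the usual length estimate [19] gives
$$\int\|\dot\theta\|_2\,dt=\int\frac{-\dot{\mathcal L}}{\|\nabla\mathcal L\|}\,dt\le\frac J{\sqrt{cp}}.$$
So $\|\theta(t)-\theta(0)\|_1\le J/\sqrt c$, which is less than $cp$ for large $p$. The trajectory therefore never leaves the region where (4.1) holds. It converges to a critical point $\theta_\infty$ at which $\Psi$ is a submersion onto $\mathcal O$. In particular, $y=\Psi(\theta_\infty)$ is a critical point of $E$.

Suppose that the Hessian of $E$ at $y$ is positive semidefinite. Then $y$ is a local minimizer for $M+\varepsilon Q_y$, for every $\varepsilon>0$. By (b) it is a global minimizer, and letting $\varepsilon\to0$ shows that $y$ minimizes $E$.

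Otherwise $\nabla^2\mathcal L(\theta_\infty)$ has a negative eigenvalue. The differential of the time-one map of the flow then has an eigenvalue greater than one at $\theta_\infty$. For a $C^1$ diffeomorphism, the initial points whose iterates converge to such a fixed point form a Lebesgue-null set [20]. Conditionally on the frozen gates, $\theta(0)$ has a density, so this case has probability zero. ∎

## 5 Ansatz evaluation

Theorem 4.1 decides whether a design always converges without any training run.

**Orthogonal circuits.** For $G=SO(d)$ and a real input, the orbit is of type (II). If $d\ge3$ and the input is not real up to a phase, the orbit is $\{|y^{\mathsf T}y|=s\}$ for some $s<1$. It meets the line through two real basis vectors in two circles or two points. So the input alone can move a design across the dichotomy.

**Conserved charges.** Suppose that the circuit generates all block-diagonal unitaries up to a phase, and that the input has nonzero weight in every block. With two blocks the orbit is of type (III), so universality on $V$ is not necessary. With three or more blocks the orbit is not on the list.

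**The Ising ansatz.** Every orbit on the list has dimension at least $d_{\mathsf{eff}}-1$. The two-generator Ising design of [1] has a Lie algebra of dimension $3N-1$ on $N$ sites [22]. For $N=10$, the value reported in [1] is $d_{\mathsf{eff}}=32$. Since $29<31$, this design is not on the list. Its success on the Ising Hamiltonian is consistent with [6, 7], because there $iM$ lies in the Lie algebra.

For an irreducible action, the failure probability can be estimated directly. Fix $\Psi^\star\in\mathcal O$ and write $F(y)=|\langle\Psi^\star|y\rangle|^2$. Regard the tangent space of $\mathcal O$ at $\Psi^\star$ as a subset of $(\Psi^\star)^\perp$, and let $\Pi_T$ project onto its complex span.

**Proposition 5.1.** *Let $G$ act irreducibly on $V$. Suppose that $\|\Pi_Ty\|^2\ge\beta>0$ for every $y\in\mathcal O$ with $F(y)=1/2$. Then*
$$M=Q_{\Psi^\star}+(2/\beta)\Pi_T$$
*has the unique ground state $\Psi^\star$ and $\kappa_{\mathsf{eff}}\le1+2/\beta$. For every $p$, the partially-trainable ansatz ever reaches fidelity $1/2$ with probability at most*
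$$\frac{2+(2/\beta)\dim\mathcal O}{d_{\mathsf{eff}}}.$$

*Proof.* The nonzero eigenvalues of $M$ lie in $\{1,1+2/\beta\}$. The initial output $y$ is uniform on $\mathcal O$, so Schur's lemma gives $\mathbb E|y\rangle\langle y|=I/d_{\mathsf{eff}}$. By Markov's inequality,
$$\Pr[F(y)\ge\tfrac12]\le\frac2{d_{\mathsf{eff}}},\qquad\Pr\big[\|\Pi_Ty\|^2\ge\tfrac\beta2\big]\le\frac{2\dim\mathcal O}{\beta\,d_{\mathsf{eff}}}.$$
Outside these events, $F(y)<1/2$ and $E_M(y)<2$. Every state of $\mathcal O$ with fidelity $1/2$ has energy at least $2$, so the flow cannot reach one. ∎

**Example: product and free-fermion circuits.** Let $\mathcal O$ consist of the product states of qubits, the Slater determinants with a fixed particle number, or the pure fermionic Gaussian states of one parity. In each case, a state that is not orthogonal to $\Psi^\star$ is obtained from it by rotations through angles $\alpha_j$ on disjoint qubits or disjoint pairs of modes. For Slater determinants these are the principal angles, and for Gaussian states this is the Bloch–Messiah form [21].

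The terms with exactly one excited factor are tangent to $\mathcal O$. Hence $F=\prod_j\cos^2\alpha_j$ and
$$\|\Pi_Ty\|^2\ge F\sum_j\tan^2\alpha_j\ge F(1-F).$$
So Proposition 5.1 applies with $\beta=1/4$ and $\kappa_{\mathsf{eff}}\le9$.

For matchgate circuits on $n$ modes with vacuum input, $\dim\mathcal O=n(n-1)$ and $d_{\mathsf{eff}}=2^{n-1}$. The success probability is therefore $O(n^22^{-n})$ at every depth. A design that is universal on the same parity sector has the same $d_{\mathsf{eff}}$ and $\kappa_{\mathsf{eff}}$ for this Hamiltonian, and its success probability tends to one.

## References

1. X. You, S. Chakrabarti, X. Wu. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481.
2. A. Peruzzo et al. A variational eigenvalue solver on a photonic quantum processor. *Nat. Commun.* 5 (2014).
3. M. Larocca, N. Ju, D. García-Martín, P. J. Coles, M. Cerezo. Theory of overparametrization in quantum neural networks. *Nat. Comput. Sci.* 3 (2023).
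4. E. R. Anschuetz, B. T. Kiani. Quantum variational algorithms are swamped with traps. *Nat. Commun.* 13 (2022).
5. L. Bittel, M. Kliesch. Training variational quantum algorithms is NP-hard. *Phys. Rev. Lett.* 127 (2021).
6. M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbrüggen, E. Malvetti, C. Arenz. On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295.
7. B. Tsvelikhovskiy. Circuit synthesis for variational quantum algorithms: the depth of algebra and geometry. arXiv:2610.22689.
8. R.-B. Wu, M. A. Hsieh, H. Rabitz. The role of controllability in optimizing quantum dynamics. arXiv:0910.4702.
9. S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, §10.30.68.
10. T. F. Banchoff. The spherical two-piece property and tight surfaces in spheres. *J. Differential Geom.* 4 (1970).
11. N. H. Kuiper. Geometry in curvature theory. In *Tight and Taut Submanifolds*, MSRI Publ. 32 (1997).
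12. J. Arocha, J. Bracho, L. Montejano. Complex ellipsoids and complex symmetry. arXiv:2111.14280.
13. J. Bracho, L. Montejano. Generalizing quadratic $\mathbb R$-algebraic sets in $\mathbb{CP}^n$. arXiv:2512.06472.
14. B. Yang, K. Anstreicher, S. Burer. Quadratic programs with hollows. *Math. Program.* 170 (2018).
15. C. J. Argue, F. Kılınç-Karzan, A. L. Wang. Necessary and sufficient conditions for rank-one-generated cones. *Math. Oper. Res.* 48 (2023).
16. P. S. Mostert. On a compact Lie group acting on a manifold. *Ann. of Math.* 65 (1957).
17. K. Grove, B. Wilking, W. Ziller. Positively curved cohomogeneity one manifolds and 3-Sasakian geometry. *J. Differential Geom.* 78 (2008).
18. R. Takagi. On homogeneous real hypersurfaces in a complex projective space. *Osaka J. Math.* 10 (1973).
19. K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48 (1998).
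20. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176 (2019).
21. C. Bloch, A. Messiah. The canonical form of an antisymmetric tensor and its application to the theory of superconductivity. *Nucl. Phys.* 39 (1962).
22. J. Allcock, M. Santha, P. Yuan, S. Zhang. On the dynamical Lie algebras of quantum approximate optimization algorithms. arXiv:2407.12587.

## A Proofs of the lemmas on line sections

### A.1 Proof of Lemma 3.1

(1)⇒(2). Suppose that $X\cap\{E_M\le c\}=A\sqcup A'$ with both parts compact and nonempty. Label them so that $A$ contains a global minimizer $a$. Let $N$ be an open neighborhood of $A'$ in $X$ whose closure misses $A$. On the compact set $\overline N\setminus N$ we have $E_M>c$. So for small $\varepsilon>0$, the minimum of $E_{M+\varepsilon Q_a}$ over $\overline N$ is attained in $N$, and it is a local minimum on $X$. It is not global, because $a$ is the unique global minimizer.

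(2)⇒(1). A local minimizer $y$ of $E_M$ is isolated in its own sublevel set for $M+\varepsilon Q_y$. That set is connected, so it equals $\{y\}$. Letting $\varepsilon\to0$ shows that $y$ minimizes $E_M$ on $X$.

(2)⇒(3). The set in (3) is the decreasing intersection of the compact connected sets $X\cap\{E_{M+j(I-\Pi_\ell)}\le c\}$, for $j\ge1$.

(3)⇒(2). Any two states lie on a line. ∎

### A.2 Proof of Lemma 3.2

Put $Y=X\cap\ell$. Every closed disc is a sublevel set of an energy. By Lemma 3.1, it meets $Y$ in a connected set.

(1) Choose a coordinate in which the disc is the upper half-plane and the two points are $0$ and $\infty$. Suppose that a real $q>0$ is not in $Y$; the case $q<0$ is symmetric. For small $\varepsilon>0$, the arc $\{qe^{-i\varphi}:0\le\varphi\le\varepsilon\}$ misses $Y$. Consider the closed disc
$$D=\{-\varepsilon\le\arg\zeta\le\pi-\varepsilon\}\cup\{0,\infty\}.$$
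The set $Y\cap D$ contains $0$ and $\infty$ but misses the circle $|\zeta|=q$. This contradicts its connectedness.

(2) Place a given point of $\ell\setminus Y$ at $\infty$. The smallest closed Euclidean disc containing $Y$ has at least two points of $Y$ on its boundary. By (1), that boundary lies in $Y$. So the exterior of the disc is the component containing $\infty$. ∎

## B Proof of Lemma 4.4

Consider a block of $b$ consecutive trainable gates, together with their frozen gates if there are any. Let $W(\vartheta)$ be its product, for $\vartheta\in\mathbb R^b$. Using the Hilbert–Schmidt inner product on $\mathfrak g$, define
$$s(\vartheta)=\min_{A\in\mathfrak g,\ \|A\|=1}\Big(\sum_{l=1}^b\big\langle A,(\partial_lW)W^{-1}\big\rangle^2\Big)^{1/2}.$$
This function is $\Lambda$-Lipschitz for the $\ell_1$ norm, where $\Lambda$ depends only on $b$ and the generators.

We first choose $b$ so that $s>0$ with positive probability at initialization.

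- **Partially-trainable ansatz.** Take $b=\dim\mathfrak g$. The operators $(\partial_lW)W^{-1}$ are independent Haar-random conjugates of $-iH$. They span $\mathfrak g$ with positive probability.
- **Fully-trainable ansatz.** The group $G$ is the union over $L$ of the images of the $L$-layer product maps. By Sard's theorem, one of these maps has a regular point. By analyticity, almost every point is regular for it. Take $b=KL$ for that $L$.

Fix $s_0,q>0$ with $\Pr[s\ge2s_0]\ge q$. Divide the circuit into $m=\lfloor p/b\rfloor$ consecutive blocks, ignoring leftover gates. The blocks are independent and identically distributed. By Hoeffding's inequality, with probability at least $1-e^{-q^2m/2}$, at least $qm/2$ of them start with $s\ge2s_0$.

Suppose that $\|\theta-\theta(0)\|_1\le qms_0/(4\Lambda)$. At most $qm/4$ blocks have then moved by more than $s_0/\Lambda$. So at least $qm/4$ blocks still have $s\ge s_0$.

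Within a block, the operators $(\partial_lU)U^{-1}$ are obtained from $(\partial_lW)W^{-1}$ by conjugation with a single element of $G$, which is an isometry of $\mathfrak g$. Summing over blocks gives
$$\sum_{l=1}^p\big\langle A,(\partial_lU)U^{-1}\big\rangle^2\ge\frac{qms_0^2}4\,\|A\|^2\qquad\text{for all }A\in\mathfrak g.$$

Finally, the infinitesimal action $\tau_y:\mathfrak g\to T_y\mathcal O$ is surjective. By homogeneity, there is $\mu>0$, independent of $y$, with $\|\tau_y^*\xi\|\ge\mu\|\xi\|$. At $y=\Psi(\theta)$ we have $\partial_l\Psi=\tau_y\big((\partial_lU)U^{-1}\big)$. Taking $A=\tau_y^*\xi$ gives (4.1) for a sufficiently small $c>0$. ∎
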